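# Efficient change point estimation in preferential attachment trees from one unlabelled snapshot

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a preferential attachment tree on $n$ vertices whose attachment parameter switches from $\alpha$ to $\beta$ at time $\lfloor n\gamma\rfloor$. Bhamidi, Jin and Nobel estimated $\gamma$ with error $O_P(\log n/\sqrt n)$ from the evolution of the number of leaves. We determine the best possible accuracy, including the constant, when only the final unlabelled tree is observed and all three parameters are unknown. This experiment is locally asymptotically normal, with a nonsingular information matrix given by a convergent series over finite trees. A polynomial time estimator attains the resulting minimax bound and yields confidence intervals for $\gamma$. We also show that when the evolution of the number of leaves is observed, the optimal error is of order $1/n$.

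## 1. Introduction

Growing networks are often recorded only once, with no information on when each vertex arrived. If the rule of growth changed along the way, one would like to know how precisely this single record dates the change.

Bhamidi, Jin and Nobel [4] introduced a preferential attachment tree with a change point at time $\lfloor n\gamma\rfloor$. Their main statistical result [4, Theorem 2.4] estimates $\gamma$ with error $O_P(\log n/\sqrt n)$ by following the number of leaves through time. Du, Gong and Xu [10] proved that error $o(n^{-1/2})$ is impossible from the final unlabelled graph. They also noted that order $n^{-1/2}$ is attained by inverting the final proportion of leaves, a procedure which needs both attachment parameters.

For a sequence of independent observations, a change point is an irregular parameter: it has no Fisher information, and its estimators have non-Gaussian limits. We show that it becomes regular once the arrival times of the tree are erased. The paper has three aims.

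(a) We find the limit experiment for the unlabelled tree, and hence the exact asymptotic minimax risk for estimating the change point.

(b) We construct an estimator that attains this risk without knowing the attachment parameters or the root.

(c) We show that the data used in [4] locate the change to within a bounded number of steps.

### 1.1. Organization of the paper

Sections 1.2 and 1.3 define the model and the objects that enter the information matrix. Section 2 states the results and Section 3 discusses earlier work. Section 4 proves a local limit theorem for the unobserved set of vertices born before the change. Section 5 deduces the expansion of the likelihood, and Section 6 treats the estimators.

### 1.2. Model formulation

We use the model of [4], on the parameter set
$$\Theta=\{\theta=(\alpha,\beta,\gamma):\ \alpha,\beta>-1,\ \alpha\ne\beta,\ 0<\gamma<1\}.$$
Put
$$a=1+\alpha,\quad b=1+\beta,\quad p=\frac a{1+a},\quad q=\frac b{1+b},\quad \tau=\lfloor n\gamma\rfloor .$$
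Let $(a_m,p_m)=(a,p)$ for $m<\tau$ and $(a_m,p_m)=(b,q)$ for $m\ge\tau$. The tree $\mathcal T_m$ has vertex set $[m]$ and root $1$. Given $\mathcal T_m$, vertex $m+1$ becomes a child of $v$ with probability
$$\frac{d_v+a_m}{W_m},\qquad W_m=(1+a_m)m-1,$$
where $d_v$ is the current number of children of $v$.

Write $\mathcal R_n$ for the isomorphism class of $\mathcal T_n$ as a rooted tree, and $\mathcal U_n$ for its class as an unrooted tree. Their laws are $P^{\mathcal R}_\theta$ and $P^{\mathcal U}_\theta$.

### 1.3. Preliminary notation

For a finite rooted tree $T$, the *fringe tree* $T_v$ consists of $v$ and its descendants. Sums and products indexed by $c$ run over the children of the root. Write $(x)_j=x(x+1)\cdots(x+j-1)$.

A *trunk* of $T$ is a set $S$ of vertices, possibly empty, that contains all ancestors of its members. Put $S_v=S\cap T_v$, and let $j_v$ be the number of children of $v$ in $S$. Define
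$$r(j)=\frac{(a)_j}{(b)_j},\qquad w(S)=\prod_{v\in S}r(j_v)\frac{|T_v|}{|S_v|},\qquad z=\frac{\gamma(1+b)}{(1-\gamma)(1+a)} .$$
Let $F_T(x)=\sum_Sx^{|S|}w(S)$, and let $Q_T(S)=z^{|S|}w(S)/F_T(z)$, a probability measure on trunks. Set
$$Y(S)=\Big(\sum_{v\in T}\sum_{0\le i<j_v}\frac1{a+i},\ \ \sum_{v\in T}\sum_{j_v\le i<d_v}\frac1{b+i},\ \ |S|\Big).$$
Let $\mu_T$ and $\Sigma(T)$ be the mean and covariance matrix of $Y$ under $Q_T$. For $x\in\mathbb R^3$ we write $x'=(x_1,x_2)$.

Let $a(t)=a$ for $t<\gamma$ and $a(t)=b$ for $t\ge\gamma$. Consider the branching process in which a vertex with $j$ children gives birth at time $t$ at rate $(j+a(t))/((1+a(t))t)$. Let $\varpi_t$ be the law of its family tree at time $t$, when the root is born at a uniform time in $(0,t)$. With $d(T)$ the number of children of the root, define
$$\iota(t)=\sum_T\frac{\varpi_t(T)}{(1+a(t))(a(t)+d(T))}-\frac1{(1+a(t))^2},\qquad I=\operatorname{diag}\Big(\int_0^\gamma\iota,\ \int_\gamma^1\iota\Big),$$
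$$\Sigma=\sum_T\varpi_1(T)\,\Sigma^\circ(T),\qquad\text{where }\ \Sigma^\circ(T)=\Sigma(T)-\sum_c\Sigma(T_c).\tag{1.1}$$
Finally put
$$\sigma^2=\Sigma_{33},\quad \lambda=\sigma^{-2}(\Sigma_{13},\Sigma_{23})^\top,\quad \Gamma=(\Sigma_{ij})_{i,j\le2}-\sigma^2\lambda\lambda^\top,\quad \kappa=\Big(\frac1{1+a},\frac{-1}{1+b}\Big)^{\!\top},$$
$$J=J(\theta)=\begin{pmatrix}I-\Gamma&\kappa-\lambda\\[2pt](\kappa-\lambda)^\top&\dfrac1{\sigma^2}-\dfrac1{\gamma(1-\gamma)}\end{pmatrix}.\tag{1.2}$$

## 2. Results

### 2.1. Asymptotics for the likelihood

**Theorem 2.1.** *Let $\theta\in\Theta$. The series (1.1) converges absolutely, $\sigma^2>0$, and $J$ is positive definite. If the tree is generated with parameters $\theta_n\to\theta$, there are random vectors $\Delta_n\Rightarrow N(0,J)$ such that, for every bounded sequence $h_n\in\mathbb R^3$,*
$$\log\frac{dP^{\mathcal U}_{\theta_n+h_n/\sqrt n}}{dP^{\mathcal U}_{\theta_n}}=h_n\cdot\Delta_n-\tfrac12h_n^\top Jh_n+o_P(1).\tag{2.1}$$
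*The same expansion, with the same $\Delta_n$, holds for $P^{\mathcal R}$.*

**Remark 1.** In particular, the total variation distance between the unlabelled trees with change times $\tau$ and $\tau+\lfloor x\sqrt n\rfloor$ tends to $2\Phi(|x|\sqrt{J_{33}}/2)-1$, where $\Phi$ is the standard normal distribution function.

### 2.2. Change point estimation

The estimator is built from $\mathcal U_n$ in two stages. For $j\ge0$ put
$$g_j(\theta)=\frac1{j+q}\Big[q-(q-p)\sum_{i=1}^j\binom{j+q}{j-i}\gamma^{i+q}(1-\gamma)^{j-i}\frac i{i+p}\Big],\tag{2.2}$$
and let
$$\operatorname{pen}(\theta)=a+b+\frac1a+\frac1b+\frac1{|a-b|}+\frac1{\gamma(1-\gamma)},\qquad \omega=\frac{\lfloor\sqrt n\rfloor}{n}.$$
Root $\mathcal U_n$ at an arbitrary vertex, and let $\hat g_j$ be the proportion of vertices with at least $j$ proper descendants. The pilot estimator $\tilde\theta_n$ minimizes
$$\Big(n\sum_{j=1}^n2^{-j}\big(\hat g_j-g_j(\vartheta)\big)^2\Big)^{1/2}+\operatorname{pen}(\vartheta)\tag{2.3}$$
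over $\vartheta\in\Theta\cap\omega\mathbb Z^3$ with $\operatorname{pen}(\vartheta)\le\log n$.

Next let $\ell(x)=\log P^{\mathcal U}_{\tilde\theta_n+\omega x}(\mathcal U_n)$. With $e_1,e_2,e_3$ the standard basis, set
$$\nabla_i=\tfrac12\big(\ell(e_i)-\ell(-e_i)\big),\qquad \hat J_{ij}=\ell(e_i)+\ell(e_j)-\ell(e_i+e_j)-\ell(0),$$
$$\hat\theta_n=(\hat\alpha_n,\hat\beta_n,\hat\gamma_n)=\tilde\theta_n+\omega\hat J^{-1}\nabla .$$
If any step is undefined, return a fixed value. Section 4.1 shows that $\hat\theta_n$ requires only polynomially many evaluations of elementary operations and functions.

**Theorem 2.2.** *Let $\theta\in\Theta$ and $v^2=(J^{-1})_{33}$.*

(i) *Under any sequence of parameters $\theta_n\to\theta$,*
$$\sqrt n(\hat\theta_n-\theta_n)\Rightarrow N(0,J^{-1}),\qquad \hat J\xrightarrow{P}J .$$

(ii) *Let $\Psi:[0,\infty)\to[0,\infty)$ be bounded, continuous and nondecreasing. Every sequence of estimators $\gamma_n^*$ based on $\mathcal U_n$, or even on $\mathcal R_n$, satisfies*
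$$\lim_{B\to\infty}\liminf_{n\to\infty}\sup_{|\vartheta-\theta|\le B/\sqrt n}\mathbb E_\vartheta\,\Psi\big(\sqrt n\,|\gamma_n^*-\vartheta_3|\big)\ \ge\ \mathbb E\,\Psi\big(|N(0,v^2)|\big).$$
*Equality holds for $\hat\gamma_n$.*

**Remark 2.** The interval $\hat\gamma_n\pm x\sqrt{(\hat J^{-1})_{33}/n}$ has asymptotic coverage $2\Phi(x)-1$. If $\alpha$ and $\beta$ are known, the same proof in the last coordinate alone gives the optimal variance
$$\frac1{J_{33}}=\frac{\gamma(1-\gamma)\sigma^2}{\gamma(1-\gamma)-\sigma^2}.$$

We now return to the data of [4]. Let $L_m$ be the number of leaves (childless vertices) of $\mathcal T_m$. Put $X_m=m(1+L_m-L_{m+1})/L_m$, let $\bar X$ be the average of $X_1,\dots,X_{n-1}$, and choose
$$\hat\tau_n\in\operatorname*{arg\,max}_{1\le t\le n}\Big|\sum_{m<t}(X_m-\bar X)\Big|.$$

**Theorem 2.3.** *For every $\theta\in\Theta$ we have $\hat\tau_n-\tau=O_P(1)$, and so $\hat\tau_n/n-\gamma=O_P(1/n)$.*

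**Remark 3.** This order is optimal even if the whole history is observed. The laws with change times $\tau$ and $\tau+1$ differ in one step, so their likelihood ratio is bounded above and below. No estimator is therefore exactly right with probability tending to one under both.

## 3. Discussion

### 3.1. Observing the evolution

As remarked in [4], the factor $\log n$ in their rate can be replaced by any diverging sequence. Banerjee, Bhamidi and Carmichael [2] gave a consistent estimator for general attachment functions. Cirkovic, Wang and Zhang [7] proved consistency of a likelihood estimator.

For known attachment parameters, Kaddouri, Naulet and Gassiat [15, Proposition S2.3] located the change within $O(\log^3n)$ steps from the labelled graph. They suggested that bounded error should be possible, also with unknown parameters. Theorem 2.3 confirms this for trees with fixed $\gamma$, using leaf counts only. Its proof is the classical CUSUM argument applied to the $X_m$.

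### 3.2. Observing one snapshot

Without a change point, the likelihood of the history depends only on the final degrees; see Gao and van der Vaart [13]. With a change point this fails, and the snapshot likelihood is a sum over unequally weighted histories.

Bet, Bogerd, Castro and van der Hofstad [3] detected changes with $n-\tau\gg\sqrt n$ and conjectured that this scale is sharp. After progress in [15], the conjecture was proved in [10], together with the bounds on estimation quoted in Section 1. That paper is the closest to this one. Theorems 2.1 and 2.2 add the limit experiment, the optimal constant and joint estimation of all three parameters.

The papers [3, 10, 15] allow several edges per new vertex. Our proofs are for the tree model of [4].

### 3.3. Proof techniques

The measure $Q_T$ is the posterior law of the set of vertices born before the change, under a nearly binomial prior on $\tau$. The main step is to show that deleting the root of a typical large tree turns $Q_T$ into a product measure, up to an error that can be summed over all large fringe trees. Given the tree, $Y$ is therefore asymptotically Gaussian with a deterministic covariance. This makes the log-likelihood locally quadratic, and contiguity then forces its linear term to be Gaussian.

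Several tools are borrowed.

- Histories are counted by the hook length formula, as in [5, 6, 8].
- Fringe limits go back to Aldous [1], and truncation of sums over fringe trees is used by Janson [14].
- The distance between characteristic functions in Section 4.3 is that of [12].
- Extracting Bernoulli variables to obtain a local limit theorem is a known device [9].
- Le Cam and Yang [16] studied when local asymptotic normality survives a loss of data. Here the complete experiment does not have that property in $\gamma$.
- The discretized one-step correction is Le Cam's [17, Chapter 6].

## 4. Proofs

Fix $\theta_n\to\theta\in\Theta$. Replacing $\gamma_n$ by $\lfloor n\gamma_n\rfloor/n$, we may assume $\tau=n\gamma_n$. We drop the index $n$ from $a,b,p,q,\gamma,z$. The objects $\varpi_t,I,\Sigma,\kappa,J$ are evaluated at the limit $\theta$. Positive constants $c,C$ are uniform on a small neighbourhood of $\theta$, and $n$ is taken large.

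Choose $\chi\in(1/2,1)$ larger than $1/(1+a)$ and $1/(1+b)$ on this neighbourhood, and put $\eta=(1-\chi)/5$.

### 4.1. Preliminaries

For $0\le s\le k$, let $P_{k,s}$ be the model with $k$ vertices and change time $s$. In this model take $S=[s]$.

By the hook length formula, a rooted forest on $k$ vertices has $k!/\prod_v|T_v|$ orderings in which parents precede children. So a tree $T$ of size $k$ has
$$\frac{s!}{\prod_{v\in S}|S_v|}\cdot\frac{(k-s)!}{\prod_{v\notin S}|T_v|}$$
such orderings that begin with a given trunk $S$ of size $s$. Each has probability $\prod_v(b)_{d_v}r(j_v)/\prod_{m<k}W_m$. Hence the rooted shape $T$ has probability $\mathcal L(T)/|\operatorname{Aut}T|$, where
$$\mathcal L(T)=\frac{s!\,(k-s)!}{\prod_{m<k}W_m}\ \prod_{v\in T}\frac{(b)_{d_v}}{|T_v|}\ \sum_{|S|=s}w(S).\tag{4.1}$$
The probability of an unrooted shape is the sum of $\mathcal L$ over all choices of root, divided by the number of its automorphisms. That number cancels from $\nabla$ and $\hat J$. For $s\ge1$,
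$$[x^s]F_T(x)=\frac ks\sum_jr(j)\,[x^{s-1}y^j]\prod_c\big(1+y(F_{T_c}(x)-1)\big),$$
so (4.1) can be evaluated in polynomial time, working up from the leaves.

Define a prior on $\{0,\dots,k\}$ by $\pi_k(s)\propto\operatorname{Bin}_{k,\gamma}(s)\varrho(s)$, where $\operatorname{Bin}_{k,\gamma}$ is the binomial mass function,
$$\varrho(0)=\frac{1+a}{1+b},\qquad \varrho(s)=\prod_{1\le m<s}\frac{m-1+p}{m-1+q}\quad(s\ge1).$$
Let $M_k=\sum_s\pi_k(s)P_{k,s}$. Since $W_m=(1+a_m)(m-1+p_m)$, the product of $\pi_k(s)$ and the first factor in (4.1) is proportional to $z^s$. Thus **under $M_k$, the conditional law of $S$ given the shape $T$ is $Q_T$**. In particular,
$$\pi_k(s)P_{k,s}(T)=M_k(T)\,Q_T(|S|=s),\tag{4.2}$$
and under $P_{k,s}$ the conditional law of $S$ is $Q_T(\,\cdot\mid|S|=s)$.

We have $\varrho(s)\asymp(1+s)^{p-q}$ and $|p-q|<1$, so the normalizing constant of $\pi_k$ is of order $k^{p-q}$. Hence
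$$\frac1{Ck}\le\frac{\pi_k(s)}{\operatorname{Bin}_{k,\gamma}(s)}\le Ck,\qquad \pi_n(\tau)\ge\frac c{\sqrt n}.\tag{4.3}$$
By Stirling's formula, if $(\tau^*-\tau)/\sqrt n\to x$, then
$$\log\frac{\pi_n(\tau)}{\pi_n(\tau^*)}=\frac{x^2}{2\gamma(1-\gamma)}+o(1).\tag{4.4}$$

The count of orderings also gives $\sum_{|S|=s}\prod_{v\in S}|T_v|/|S_v|=\binom ks$. Moreover $r(j)\ge\min(1,a/b)^j$ and $\sum_vj_v\le|S|$. Therefore, for every tree,
$$Q_T(S=\emptyset)=1/F_T(z)\le\big(1+z\min(1,a/b)\big)^{-|T|}\le e^{-c|T|}.\tag{4.5}$$

Let $D_m$ be the number of children in $\mathcal T_m$ of the vertex chosen by $m+1$. Under $P_{k,s}$,
$$Y_1=\sum_{m<s}\frac1{a+D_m},\qquad Y_2=\sum_{m\ge s}\frac1{b+D_m},\qquad \mathbb E\Big[\frac1{a_m+D_m}\,\Big|\,\mathcal T_m\Big]=\frac m{W_m},$$
where $1\le m<k$. So $Y'$ is a sum of bounded martingale differences plus the deterministic vector
$$\bar Y_k(s)=\Big(\sum_{m<s}\frac m{W_m},\ \sum_{m\ge s}\frac m{W_m}\Big)=\Big(\frac s{1+a},\frac{k-s}{1+b}\Big)+O(\log 2k).\tag{4.6}$$

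From now on $T_i$ denotes the fringe tree of vertex $i$ in $\mathcal T_n$, and $d_i=d(T_i)$.

**Lemma 4.1.**

(i) *$\mathbb E|T_i|\le n/i$ and $\mathbb E d_i^2\le C(n/i)^{2\chi}$. In particular $\max_id_i=O_P(n^\chi)$.*

(ii) *The height of $\mathcal T_n$ is $O_P(\log n)$.*

(iii) *For $t\in(0,1]$, the empirical distribution of the fringe trees of $\mathcal T_{\lfloor tn\rfloor}$ converges in probability to $\varpi_t$.*

*Proof.* (i) A fringe tree of size $x$ in $\mathcal T_m$ receives the next vertex with probability
$$\frac{x-1+p_m}{m-1+p_m}\le\frac xm.\tag{4.7}$$
This gives the first bound. Let $A=\max(a,b)$. For $m\ge C$, a vertex with $d$ children is chosen with probability at most $\chi(d+A)/m$. So the mean of $(d+A)(d+A+1)$ grows by a factor at most $1+2\chi/m$ per step. This gives the second bound, and summing it over $i$ gives the third.

(ii) The mean of $\sum_v(d_v+1)2^{\operatorname{depth}(v)}$ grows by a factor at most $1+C/m$ per step, so it is at most $n^C$. Apply Markov's inequality.

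(iii) Stop the fringe tree of vertex $\lceil xn\rceil$ when its size exceeds a fixed $K$. This is a finite state chain with jump probabilities $(d_v+a_m)/W_m$. After rescaling time by $n$, it converges to the stopped branching process of Section 1.3 born at time $x$.

For two birth times $x<y$, vertex $\lceil yn\rceil$ joins the first stopped tree with probability $O(1/n)$. Otherwise the two trees are disjoint, and the pair converges to two independent processes. By dominated convergence, the proportion of fringe trees of shape $T$ has first moment tending to $\varpi_t(T)$ and second moment tending to $\varpi_t(T)^2$. The rates are linear, so there is no explosion and $\varpi_t$ is a probability measure. ∎

### 4.2. Concentration on large fringe trees

Put $y=(\gamma/(1+a),(1-\gamma)/(1+b),\gamma)$. Call a rooted tree $T$ of size $k$ *good* if
$$Q_T\big(|Y-ky|>k^{1/2+\eta}\big)\le e^{-k^\eta},$$
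and *bad* otherwise.

**Lemma 4.2.** *For all $i$ and $k$, $\ \mathbb P(|T_i|=k,\ T_i\text{ is bad})\le Ce^{-ck^\eta}$.*

*Proof.* By (4.3), (4.6) and the Azuma–Hoeffding inequality,
$$M_k\big(|Y-ky|>k^{1/2+\eta}\big)\le Ce^{-ck^{2\eta}}.$$
As $Q_T$ is the conditional law under $M_k$, Markov's inequality gives $M_k(\text{bad})\le Ce^{k^\eta-ck^{2\eta}}$. If $|s-\gamma k|\le k^{(1+\eta)/2}$, then $\pi_k(s)\ge e^{-Ck^\eta}$ by (4.3). For these $s$,
$$P_{k,s}(\text{bad})\le M_k(\text{bad})/\pi_k(s)\le Ce^{-k^\eta}.$$

The probability in (4.7) depends on the fringe tree only through its size. Hence, given its vertex set, $T_i$ has law $P_{k,s}$ with $k=|T_i|$ and $s=|T_i\cap[\tau]|$. It remains to bound the probability that $|T_i|=k$ and $|s-\gamma k|>k^{(1+\eta)/2}$.

Let $x_m=|T_i\cap[m]|$. By (4.7), the process $n(x_m-1+q)/(m-1+q)$ is a martingale for $m\ge\max(i,\tau)$. Its increments are bounded by $C$ and have conditional variance at most $Cx_m/n$. It starts at $s/\gamma+O(1)$, also when $i>\tau$. On $\{|T_i|=k\}$ it ends at $k+O(1)$ and has predictable variation at most $Ck$.

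Freedman's inequality [11] bounds the probability of a displacement at least $t$, together with predictable variation at most $Ck$, by $2e^{-ct^2/(k+t)}$. Take $t$ of order $k^{(1+\eta)/2}$. ∎

### 4.3. Deleting the root

Let $\psi_T(u)=\mathbb E_{Q_T}e^{iu\cdot(Y-\mu_T)}$, and define
$$e(T)=\sup_{u\ne0}\frac{|\psi_T(u)-\prod_c\psi_{T_c}(u)|}{|u|^2},\qquad f(T)=\Big|\mu_T-\sum_c\mu_{T_c}\Big|.$$
Since $|Y|\le C|T|$, we always have $e(T)\le C|T|^2$ and $f(T)\le C|T|$.

**Lemma 4.3.** *If $T$ is good, $|T|=k$ and $d(T)=d$, then*
$$e(T)\le Ck^{3\eta}(d+\sqrt k),\qquad f(T)\le Ck^{2\eta}\sqrt{1+d}.$$

*Proof.* We may assume that $k$ is large, so $d\ge1$. A nonempty trunk of $T$ is a choice of one trunk in each $T_c$. Let $j$ be the number of these that are nonempty, and let $Z$ be the sum of their $Y$-vectors. Then $Y=Z+\phi(j)$, where the contribution $\phi(j)$ of the root is $O(\log k)$. The measure $Q^+=Q_T(\,\cdot\mid S\ne\emptyset)$ has density proportional to $r(j)/|S|$ with respect to $\nu=\bigotimes_cQ_{T_c}$.

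Call a child $c$ *large* if $|T_c|>k^\eta$, and *small* otherwise. Let $\tilde j$ be the number of large children plus the number of small children with nonempty trunk. Let $\tilde\nu$ have density proportional to $r(\tilde j)$ with respect to $\nu$. Put $\tilde Y=Z+\phi(\tilde j)$ and $\tilde\mu=\mathbb E_{\tilde\nu}\tilde Y$. As $r(j)\asymp(1+j)^{a-b}$, the densities of $Q^+,\nu,\tilde\nu$ with respect to one another lie in $[k^{-C},k^C]$.

*Comparison of $(\tilde Y,\tilde\nu)$ with $(Z,\nu)$.* Let $U$ be the contribution of the small children to $Z$. Under $\nu$ it is a sum of at most $d$ independent terms bounded by $Ck^\eta$. By Hoeffding's inequality and the density bound, both measures give the event $|U-\mathbb E_\nu U|>t$ probability at most $k^Ce^{-ct^2/(dk^{2\eta})}$. Hence
$$\mathbb E_\nu|U-\mathbb E_\nu U|^2+\mathbb E_{\tilde\nu}|U+\phi(\tilde j)-\mathbb E_\nu U|^2\le Cdk^{3\eta}.$$
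The large children have the same law under both measures and are independent of the small ones. So the means of $\tilde Y$ and $Z$ differ by at most $C(dk^{3\eta})^{1/2}$. Their centred characteristic functions differ by at most $Cdk^{3\eta}|u|^2$.

*Comparison of $(Y,Q_T)$ with $(\tilde Y,\tilde\nu)$.* Let
$$E=\{|Y-ky|\le k^{1/2+\eta},\ j=\tilde j\}.$$
By goodness, (4.5) and the density bound, $E^c$ has probability at most $Ce^{-ck^\eta}$ under each of $Q^+,\nu,\tilde\nu$. On $E$ we have $|S|=\gamma k(1+O(k^{\eta-1/2}))$. So $dQ^+/d\tilde\nu$ equals a constant times $1+O(k^{\eta-1/2})$ on $E$. Integrating over $E$ shows that the constant is itself $1+O(k^{\eta-1/2})$.

Suppose that a function $H$ is bounded by $B_1$ on the ball $|x-ky|\le k^{1/2+\eta}$, and by $B_2$ on the ranges of $Y$ and $\tilde Y$. Using (4.5) once more,
$$|\mathbb E_{Q_T}H(Y)-\mathbb E_{\tilde\nu}H(\tilde Y)|\le CB_1k^{\eta-1/2}+CB_2e^{-ck^\eta}.\tag{4.8}$$
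Taking $H(x)=x-ky$ gives $|\mu_T-\tilde\mu|\le Ck^{2\eta}$. Both means lie within $Ck^{1/2+\eta}$ of $ky$.

Now take $H=H_{\mu_T}$, where $H_\mu(x)=e^{iu\cdot(x-\mu)}-1-iu\cdot(x-\mu)$. The right side of (4.8) is then at most $C|u|^2k^{1/2+3\eta}$. Since $|\nabla_\mu H_\mu(x)|\le|u|^2|x-\mu|$, replacing $\mu_T$ by $\tilde\mu$ in $\mathbb E_{\tilde\nu}H_{\mu_T}(\tilde Y)$ costs at most $C|u|^2k^{2\eta}k^{1/2+\eta}$. Thus the centred characteristic functions differ by at most $C|u|^2k^{1/2+3\eta}$.

Adding the two comparisons proves the lemma. ∎

### 4.4. A central limit theorem given the tree

**Proposition 4.4.** *The series (1.1) converges absolutely, and for every $u\in\mathbb R^3$,*
$$\psi_{\mathcal T_n}(u/\sqrt n)\xrightarrow{P}e^{-u^\top\Sigma u/2}.$$

*Proof.* By Lemmas 4.1–4.3 and the Cauchy–Schwarz and Jensen inequalities,
$$\begin{aligned}\mathbb E\sum_{i:|T_i|>K}e(T_i)&\le CK^{-\eta}\sum_i\mathbb E\big[|T_i|^{4\eta}(d_i+|T_i|^{1/2})\big]+Cn\sum_{k>K}k^2e^{-ck^\eta}\\&\le CK^{-\eta}\sum_i(n/i)^{4\eta+\chi}\ \le\ CK^{-\eta}n.\end{aligned}\tag{4.9}$$
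Letting $u\to0$ in the definition of $e$ gives $\|\Sigma^\circ(T)\|\le2e(T)$. For fixed $T$, the matrix $\Sigma^\circ(T)$ is continuous in the parameters. So Lemma 4.1(iii), (4.9) and Fatou's lemma give
$$\sum_{|T|>K}\varpi_1(T)\|\Sigma^\circ(T)\|\le CK^{-\eta}.$$

Let $\mathcal M$ be the family of maximal fringe trees of $\mathcal T_n$ of size at most $K$. Delete the remaining vertices one at a time, starting from the root. As characteristic functions are bounded by one,
$$\Big|\psi_{\mathcal T_n}(u/\sqrt n)-\prod_{T\in\mathcal M}\psi_T(u/\sqrt n)\Big|\le\frac{|u|^2}n\sum_{i:|T_i|>K}e(T_i).$$
For fixed $K$, a Taylor expansion shows that the product equals
$$\exp\Big(-\frac1{2n}\sum_{T\in\mathcal M}u^\top\Sigma(T)u+o(1)\Big).$$
By telescoping and Lemma 4.1(iii),
$$\frac1n\sum_{T\in\mathcal M}\Sigma(T)=\frac1n\sum_{i:|T_i|\le K}\Sigma^\circ(T_i)\xrightarrow{P}\sum_{|T|\le K}\varpi_1(T)\Sigma^\circ(T).$$
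Let $K\to\infty$ and use (4.9). ∎

### 4.5. A local limit theorem given the tree

Write $Q=Q_{\mathcal T_n}$, $\mu=\mu_{\mathcal T_n}$ and $x_s=(s-\mu_3)/\sqrt n$. Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density.

**Proposition 4.5.** *We have $\sigma^2>0$, and for every $u\in\mathbb R^2$,*
$$\sup_s\Big|\sqrt n\,\mathbb E_Q\big[e^{iu\cdot(Y'-\mu')/\sqrt n};\,|S|=s\big]-\varphi_\sigma(x_s)\,e^{ix_s\lambda\cdot u-u^\top\Gamma u/2}\Big|\xrightarrow{P}0.$$

*Proof. Step 1: many vertices of the trunk carry a leaf.* Let $N(S)$ be the number of vertices of $S$ that have a leaf child in $\mathcal T_n$. We claim that for some $\epsilon>0$,
$$\mathbb E\,Q\big(N(S)<2\epsilon n\big)\le Ce^{-cn}.\tag{4.10}$$
By (4.2) and (4.3), the left side is at most $C\sqrt n\,M_n(N(S)<2\epsilon n)$. So it suffices to prove an exponential bound under $P_{n,s}$ for $\gamma n/2\le s\le(1+\gamma)n/2$.

For $m\ge s$, let $N_m$ count the vertices of $[s]$ with a leaf child in $\mathcal T_m$. Its increments are bounded by one. A vertex enters the count if it has no leaf child and is chosen. It leaves only if its unique leaf child is chosen. So the drift of $N_m$ is at least $b(s-2N_m)/W_m$, which exceeds a constant $c_1>0$ while $N_m\le s/4$.

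For any fixed $\epsilon'>0$, the martingale part of $N_m$ stays within $\epsilon'n$ of zero, except with exponentially small probability. On this event, considering the last time (if any) at which $N_m>s/4$ gives
$$N_n\ge\min\{c_1(n-s),\,s/4-1\}-2\epsilon'n.$$
Taking $\epsilon'$ small proves (4.10).

*Step 2: independent Bernoulli variables.* Given $S$, draw positive times $(t_v)_{v\in S}$ with density $\prod_{v\in S}|S_v|e^{-t_v}$ on the set where they increase from parent to child. By the hook length formula, these are independent standard exponentials conditioned to increase. The conditioning involves only their ranks, so their unordered values form an independent exponential sample. Except with probability $Ce^{-cn}$, at most $\epsilon n$ of them exceed $\log(2/\epsilon)$.

Mark one leaf child of every vertex of $\mathcal T_n$ that has one. The joint density of $S$ and the times is proportional to $\prod_{v\in S}z\,r(j_v)|T_v|e^{-t_v}$. Condition on the unmarked vertices of $S$ and their times. The marked leaves with a parent in $S$ then belong to $S$ independently. If the parent $v$ has $j$ other children in $S$, the odds of inclusion are
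$$ze^{-t_v}\frac{a+j}{b+j},$$
and inclusion changes $Y$ by $(1/(a+j),-1/(b+j),1)$.

By Step 1, outside an event of exponentially small probability, at least $\epsilon n$ of these odds lie in $[c,C]$. Consequently, for $A$ large depending on $u$,
$$\big|\psi_{\mathcal T_n}\big((u,t)/\sqrt n\big)\big|\le e^{-ct^2}+\varepsilon_n\qquad(A\le|t|\le\pi\sqrt n),\tag{4.11}$$
where $\varepsilon_n$ does not depend on $t$ and $\mathbb E\varepsilon_n\le Ce^{-cn}$.

*Step 3: inversion.* Taking $u=0$ in (4.11) and using Proposition 4.4 gives $\sigma^2>0$. The first term in the statement equals
$$\frac1{2\pi}\int_{-\pi\sqrt n}^{\pi\sqrt n}e^{-itx_s}\,\psi_{\mathcal T_n}\big((u,t)/\sqrt n\big)\,dt.$$
The second is the same integral over $\mathbb R$, with $\exp(-(u,t)^\top\Sigma(u,t)/2)$ in place of $\psi_{\mathcal T_n}$. Use Proposition 4.4 and bounded convergence on $|t|\le A$, use (4.11) elsewhere, and let $A\to\infty$. The resulting bounds do not depend on $s$. ∎

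## 5. Analysis of the likelihood ratio

Here we prove Theorem 2.1, apart from the nonsingularity of $J$, which is shown in Section 6.2. Passing to subsequences, assume $h_n\to h$. Let $\tau^*$ be the change time for $\theta_n+h_n/\sqrt n$, so that $(\tau^*-\tau)/\sqrt n\to h_3$. Put
$$\xi=\frac{\mu_3-\tau}{\sqrt n},\qquad \zeta=\frac{\mu'-\bar Y_n(\tau)}{\sqrt n},\qquad \Delta_n=\big(\zeta-\lambda\xi,\ \xi/\sigma^2\big).\tag{5.1}$$

### 5.1. Moving the change point

By (4.2) and (4.3),
$$P_{n,\tau}\big(\sqrt n\,Q(|S|=\tau)\le\epsilon\big)\le C\epsilon\qquad\text{for all }\epsilon>0.$$
By Proposition 4.5, $\varphi_\sigma(\xi)$ is therefore bounded away from zero in probability, so $\xi$ is tight. Now (4.2), (4.4) and Proposition 4.5 give
$$\begin{aligned}\log\frac{P_{n,\tau^*}(\mathcal R_n)}{P_{n,\tau}(\mathcal R_n)}&=\log\frac{Q(|S|=\tau^*)}{Q(|S|=\tau)}+\log\frac{\pi_n(\tau)}{\pi_n(\tau^*)}\\&=\frac{h_3\xi}{\sigma^2}-\frac{h_3^2}2\Big(\frac1{\sigma^2}-\frac1{\gamma(1-\gamma)}\Big)+o_P(1).\end{aligned}\tag{5.2}$$
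In particular this log-likelihood ratio is tight. Since $\theta_n\to\theta$ was arbitrary, the same is true with $\tau$ and $\tau^*$ exchanged. The two laws of $\mathcal R_n$ are thus mutually contiguous. Hence Proposition 4.5 and the tightness of $\xi$ also hold under $P_{n,\tau^*}$, with $Q$ unchanged.

### 5.2. Moving the attachment parameters

Work under $P_{n,\tau^*}$. Let $\Lambda$ be the likelihood ratio of the whole history when $(a,b)$ is replaced by $(a,b)+h_n'/\sqrt n$. Writing $\epsilon_m$ for the resulting change in $a_m$,
$$\Lambda=\prod_{m<n}\Big(1+\frac{\epsilon_m}{1+\epsilon_mm/W_m}\Big[\frac1{a_m+D_m}-\frac m{W_m}\Big]\Big).$$
The square brackets are bounded martingale differences, so $\mathbb E\Lambda^2\le C$. Their conditional variances are
$$\frac1{W_m}\sum_{v\le m}\frac1{a_m+d_v}-\frac{m^2}{W_m^2}.$$
By Lemma 4.1(iii), these converge in probability to $\iota(t)$ for $m=\lfloor tn\rfloor$, at every $t$ other than the limiting change point. Expanding the logarithm gives
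$$\log\Lambda=h'\cdot V-\tfrac12h'^\top Ih'+o_P(1),\qquad V=\frac{Y'-\bar Y_n(\tau^*)}{\sqrt n},\qquad \mathbb E|V|^2\le C.$$

Given $\mathcal R_n$, the trunk has law $Q(\,\cdot\mid|S|=\tau^*)$. Also $\bar Y_n(\tau^*)-\bar Y_n(\tau)=\sqrt n(\kappa h_3+o(1))$. By Proposition 4.5, the conditional law of $V-v_n$ converges weakly in probability to $N(0,\Gamma)$, where
$$v_n=\zeta+\lambda(h_3-\xi)-\kappa h_3 .$$
As $V$ is tight, so are $v_n$ and $\zeta$.

The likelihood ratio of $\mathcal R_n$ is $\mathbb E[\Lambda\mid\mathcal R_n]$. Replacing $\Lambda$ by $\min(\Lambda,B)$ changes it by at most $C/B$ in $L^1$. Apply the conditional weak convergence to the truncated exponential, which is bounded and Lipschitz. Then let $B\to\infty$, using the tightness of $v_n$. This gives
$$\log\mathbb E[\Lambda\mid\mathcal R_n]=h'\cdot v_n-\tfrac12h'^\top(I-\Gamma)h'+o_P(1).\tag{5.3}$$
By contiguity, (5.3) and the tightness of $\zeta$ also hold under $P_{n,\tau}$. Adding (5.2) and (5.3) yields (2.1) for $P^{\mathcal R}$, with $J$ as in (1.2) and with $\Delta_n$ tight.

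Exchanging the two parameter sequences shows, as before, that their laws are mutually contiguous. By Le Cam's first lemma, every subsequential limit $\Delta$ of $\Delta_n$ satisfies
$$\mathbb E\exp\big(h\cdot\Delta-\tfrac12h^\top Jh\big)=1\qquad\text{for all }h\in\mathbb R^3.$$
Hence $J$ is positive semidefinite and $\Delta_n\Rightarrow N(0,J)$.

### 5.3. Forgetting the root

By Lemma 4.2, with high probability every fringe tree of size at least $n^\eta$ is good. So Lemmas 4.1 and 4.3 give $\max_if(T_i)=O_P(n^{2\eta+\chi/2})$, and $2\eta+\chi/2<1/2$.

Given $\mathcal U_n$, let $\mathcal R_n^\dagger$ be a conditionally independent copy of $\mathcal R_n$. These are two rootings of one tree. Under either rooting, $\mu$ is the sum over all vertices $v$ of
$$\mu_{T_v}-\sum_{w\text{ child of }v}\mu_{T_w}.$$
Only the terms on the path between the two roots depend on the rooting. By Lemma 4.1(ii) this path has length $O_P(\log n)$. Thus the two values of $\mu$ differ by $o_P(\sqrt n)$, and by (5.1) the two values of $\Delta_n$ differ by $o_P(1)$.

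Let $R$ and $R^\dagger$ be the two rooted likelihood ratios in (2.1). We have shown that $R-R^\dagger\to0$ in probability. They are uniformly integrable, since they have mean one and converge in law to a variable of mean one. Therefore
$$\mathbb E\big|R-\mathbb E[R\mid\mathcal U_n]\big|\le\mathbb E|R-R^\dagger|\to0 .$$
As $\log R$ is tight and $\mathbb E[R\mid\mathcal U_n]$ is the unrooted likelihood ratio, (2.1) holds for $P^{\mathcal U}$. ∎

## 6. Optimality of the estimators

### 6.1. Identifiability

Regard $g=(g_j)_{j\ge1}$ as a map into the Hilbert space with norm $\|x\|^2=\sum_j2^{-j}x_j^2$.

**Lemma 6.1.** *On every compact subset of $\Theta$, $\ \|g(\vartheta)-g(\vartheta^*)\|\asymp|\vartheta-\vartheta^*|$.*

*Proof.* Consider the death chain that jumps from $i\ge1$ to $i-1$ at rate $i+q$ and is absorbed at $0$. Let $N$ be its state at time $\log(1/\gamma)$, started from $j$. The forward equation verifies that
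$$\mathbb P(N=i)=\binom{j+q}{j-i}\gamma^{i+q}(1-\gamma)^{j-i},\qquad1\le i\le j.$$
With $\delta=q-p$, definition (2.2) becomes
$$(j+q)\,g_j=p+p\delta\,\mathbb E\frac1{N+p}.\tag{6.1}$$
The generator on $\{0,\dots,j\}$ has norm $O(j)$ and is affine in $q$, and its semigroup is a contraction in the supremum norm. By Duhamel's formula, the derivatives of $g_j$ up to order two are $O(j^2)$, locally uniformly. Thus $g$ is continuously differentiable. By compactness, it suffices to show that $g$ and its differential are injective.

We expand (6.1) for large $j$. On the states $i\ge1$, the generator multiplies the function $1/(i+q+1)_m$ by $m$. The death rates are at most $2i$, so $\mathbb P(N=0)\le(1-\gamma^2)^j$. Hence, for fixed $m$,
$$\mathbb E\frac1{(N+q+1)_m}=\frac{\gamma^{-m}}{(j+q+1)_m}+O(e^{-cj}).$$
By induction on $M$,
$$\frac1{i+p}=\sum_{m=1}^M\frac{(1+\delta)_{m-1}}{(i+q+1)_m}+\frac{(1+\delta)_M}{(i+p)(i+q+1)_M},$$
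and the last term is $O(1/(i+q+1)_{M+1})$. It follows that, locally uniformly in $\theta$,
$$g_j(\theta)=\sum_{m=1}^9c_m(\theta)j^{-m}+O(j^{-10})\tag{6.2}$$
with smooth coefficients $c_m$. Taking $M=2$ and writing $A=\delta(1-\gamma)/\gamma$, the first terms are
$$g_j=\frac p{j+p}+\frac{pA}{(j+p)^2}+\frac{pA(1/\gamma+A)}{(j+p)^3}+O(j^{-4}).$$
Since $A\ne0$ on $\Theta$, we recover $p$, $A$, $\gamma$ and $\delta$, in this order, as smooth functions of $(c_1,c_2,c_3)$. So $\theta\mapsto(c_1,c_2,c_3)$ is injective and has injective differential. In particular $g$ is injective.

Suppose that the directional derivatives $\partial_hg_j(\theta)$ vanish for all $j$. The bound on second derivatives gives
$$j^6\big(g_j(\theta+j^{-6}h)-g_j(\theta)\big)=O(j^{-4}).$$
By (6.2), the left side equals $\sum_{m\le3}\partial_hc_m(\theta)j^{-m}+O(j^{-4})$. Thus $\partial_hc_m=0$ for $m\le3$, and so $h=0$. ∎

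### 6.2. Proof of Theorem 2.2

Let $G_j(m)$ be the number of vertices of $\mathcal T_m$ with at least $j$ proper descendants. Thus $G_0(m)=m$.

**Lemma 6.2.** *For $j\ge1$, $\ \operatorname{Var}G_j(m)\le m$ and $|\mathbb EG_j(n)-ng_j(\theta_n)|\le Cj^2$.*

*Proof.* Fringe trees of size exactly $j$ are disjoint. So $G_j$ has increments in $\{0,1\}$, and by (4.7),
$$\mathbb E[G_j(m+1)-G_j(m)\mid\mathcal T_m]=\frac{j-1+p_m}{m-1+p_m}\big(G_{j-1}(m)-G_j(m)\big).\tag{6.3}$$
For $m<j$ the last factor vanishes, so the coefficient may be capped at one. Hence the centred vector $(G_i-\mathbb EG_i)_{i\le j}$ evolves by multiplication with deterministic stochastic matrices, plus martingale differences with entries in $[-1,1]$. This gives the variance bound.

Starting from $G_j(j+1)=1$, induction in (6.3) gives
$$\mathbb EG_j(m)=\frac{p(m-1+p)}{j+p}+1-p\qquad(j<m\le\tau).\tag{6.4}$$
For $t\in[\gamma,1]$ let $u_j(t)=t\,g_j(\alpha,\beta,\gamma/t)$. By (6.1) and the backward equation,
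$$t\,\frac{du_j}{dt}=(j-1+q)(u_{j-1}-u_j),\qquad u_0(t)=t,\qquad u_j(\gamma)=\frac{\gamma p}{j+p}.$$
So $nu_j(m/n)$ satisfies the recursion for the means with an error $O(j^2/n)$ per step. If $j<\tau$, the error at $m=\tau$ is $O(1)$ by (6.4). Stochastic matrices do not enlarge errors in the supremum norm, so the final error is $O(j^2)$. For $j\ge\tau$ the bound is trivial. ∎

*The pilot estimator.* Moving the root changes each $G_j(n)$ by at most the height plus one. So Lemmas 4.1(ii) and 6.2 give $\|\hat g-g(\theta_n)\|=O_P(n^{-1/2})$. The terms $j>n$ omitted in (2.3) are exponentially small.

At a lattice point nearest to $\theta_n$, the criterion (2.3) is therefore $O_P(1)$. The same then holds at $\tilde\theta_n$, so
$$\operatorname{pen}(\tilde\theta_n)=O_P(1),\qquad \|g(\tilde\theta_n)-g(\theta_n)\|=O_P(n^{-1/2}).$$
The sublevel sets of $\operatorname{pen}$ are compact in $\Theta$. Lemma 6.1 now gives
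$$\tilde\theta_n-\theta_n=O_P(n^{-1/2})\quad\text{under every sequence }\theta_n\to\theta.\tag{6.5}$$

*Nonsingularity of $J$.* Suppose that $Jh=0$ with $h\ne0$. By (2.1), the total variation distance between $P^{\mathcal U}_\theta$ and $P^{\mathcal U}_{\theta+th/\sqrt n}$ tends to zero for each fixed $t$. It then does so along some $t_n\to\infty$ with $t_n=o(\sqrt n)$. But by (6.5), $\tilde\theta_n$ distinguishes these two sequences with probability tending to one. This contradiction completes the proof of Theorem 2.1.

*Part (i).* Let $\tilde h=\sqrt n(\tilde\theta_n-\theta_n)$, which is tight. For fixed $B$, only boundedly many lattice points lie within $B/\sqrt n$ of $\theta_n$. So (2.1) holds simultaneously at all of them, and hence at the random points that define $\nabla$ and $\hat J$. Since $\omega\sqrt n\to1$,
$$\nabla=\Delta_n-J\tilde h+o_P(1),\qquad\hat J=J+o_P(1).$$
Therefore $\sqrt n(\hat\theta_n-\theta_n)=J^{-1}\Delta_n+o_P(1)\Rightarrow N(0,J^{-1})$.

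*Part (ii).* We use the Hájek–Le Cam minimax theorem [18, Theorem 3.11.5]. It states that under (2.1) with $\theta_n=\theta$ and $J$ nonsingular, the local asymptotic minimax risk for estimating $x\cdot\vartheta$ under the loss $\Psi(\sqrt n|\cdot|)$ is at least $\mathbb E\Psi(|N(0,x^\top J^{-1}x)|)$. Apply it to $P^{\mathcal R}$ with $x=e_3$. Part (i) holds along every sequence $\theta_n\to\theta$, so $\hat\gamma_n$ attains the bound. ∎

### 6.3. Proof of Theorem 2.3

The variable $1+L_m-L_{m+1}$ is the indicator that vertex $m+1$ attaches to a leaf. Hence
$$\mathbb E[X_m\mid\mathcal T_m]=\frac{mp_m}{m-1+p_m}=p_m+O(1/m),\qquad \mathbb E[X_m^2\mid\mathcal T_m]\le\frac m{L_m}.$$
We have $L_m=m-G_1(m)$. By (6.4) and Lemma 6.2, $\mathbb EL_m\ge(m-1)/2$ and $\operatorname{Var}L_m\le m$ for $m\le\tau$. Apply Chebyshev's inequality at the powers of two below $\tau$. As $L_m$ is positive and nondecreasing and $\tau\asymp n$, we obtain $\max_{m\le n}m/L_m=O_P(1)$.

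Let $Z_t=\sum_{m<t}(X_m-\mathbb E[X_m\mid\mathcal T_m])$. If we stop this martingale when $m/L_m$ first exceeds $B$, its increments have variance at most $B$. Doob's inequality then gives $\max_t|Z_t|=O_P(\sqrt n)$. Applied on the intervals $|t-\tau|\le2^i$ and summed over $i$, it also gives, for the stopped martingale,
$$\mathbb P\big(|Z_t-Z_\tau|>\epsilon|t-\tau|\text{ for some }t\text{ with }|t-\tau|\ge K\big)\le\frac{CB}{\epsilon^2K}.\tag{6.6}$$

Suppose that $p>q$; the other case follows by changing signs. Put $H(t)=\sum_{m<t}(X_m-\bar X)$. We have $\bar X\to\gamma p+(1-\gamma)q$ in probability, and $H(\lceil nx\rceil)/n$ converges uniformly in probability to a nonnegative tent function with positive peak. So with high probability $\hat\tau_n$ maximizes $H$.

The average of $1/m$ between $t$ and $\tau$ is $O(\log n/n)$, uniformly in $t$. With high probability, therefore, every $t$ satisfies
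$$H(\tau)-H(t)\ge2\epsilon|t-\tau|-|Z_t-Z_\tau|,\qquad\epsilon=\tfrac13\min(\gamma,1-\gamma)(p-q).$$
By (6.6),
$$\limsup_n\mathbb P(|\hat\tau_n-\tau|\ge K)\le\limsup_n\mathbb P\Big(\max_m\frac m{L_m}>B\Big)+\frac{CB}{\epsilon^2K}.$$
Let $K\to\infty$ and then $B\to\infty$. ∎
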